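# Tight Error Bounds for Frequency Sketches That Touch a Constant Number of Counters per User

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study frequency estimation from $S$ counters when each of $n$ users, independently and by the same randomized rule, adds $\pm1$ to at most $t$ of them. The sketch behind the locally private oracle of Wu and Wirth (AISTATS 2022) has this form, with $t=1$. They observe that it also speeds up non-private estimation, at the price of an additional error of order $\sqrt{n\ln(1/\beta)}$, where $\beta$ is the failure probability.

We determine how far this price can be lowered. For every constant $t$, sufficiently large domains, and $\beta$ at most a small multiple of $S^{-t}$, the optimal error is
$$1+n/S+\sqrt{n/S^{t/(t+1)}}$$
up to factors polylogarithmic in $n/\beta$. The lower bound holds for every update distribution and every estimator. The matching sketch is non-private, uses only pairwise independent hashing, and is decoded in polynomial time when $\beta$ is inverse polynomial in $n$. Thus $t$ touches attain the usual error $\tilde O(n/S)$ down to $n^{1/(t+2)}$, and no further. In the same regime, error $\tilde\Omega(\sqrt n)$ is unavoidable if a query reads only polylogarithmically many counters.

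## 1 Introduction

In frequency estimation, each of $n\ge2$ users holds an element of a domain $\mathcal D$ of size $d$. A server keeps a small summary, from which it estimates $f[v]$, the number of users holding a queried element $v$.

The classical sketches (Charikar et al., 2002; Cormode and Muthukrishnan, 2005) reach failure probability $\beta$ by hashing every user into $\Theta(\ln(1/\beta))$ rows of counters. Wu and Wirth (2022) send each user to one random row instead. Their motive is local differential privacy (LDP), for which they obtain a frequency oracle of optimal error. At the end of their Section 3.3, they point out that the same device gives constant update time without privacy, and adds $O(\sqrt{n\ln(1/\beta)})$ to the error. We study the class of all sketches of this kind.

**Definition 1.1 ($t$-Touch Sketch).** A *$t$-touch sketch* with $S$ counters draws a random seed, independently of the data. For each $v\in\mathcal D$, the seed specifies a distribution $P_v$ on vectors in $\{-1,0,1\}^S$ with at most $t$ nonzero entries. Each user holding $v$ independently draws an *update* from $P_v$. The server stores the sum of the updates. The estimate $\hat f[v]$ is an arbitrary function of this sum, the seed and $v$.

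**Definition 1.2 (Error).** A sketch has *error* $\lambda\ge1$ with *failure probability* $\beta$ if $\Pr[|\hat f[v]-f[v]|>\lambda]\le\beta$ for every dataset of $n$ users and every $v\in\mathcal D$.

When $\beta\ll S^{-t}$ and the domain is large, the users need fresh randomness. Otherwise two elements have the same update with probability well above $\beta$, and cannot be told apart. Fresh randomness brings sampling noise, and for the Wu–Wirth sketch this noise dominates once $S$ exceeds about $\sqrt n$.

> **Research Question:** Must a sketch with constantly many touches and small failure probability incur error $\sqrt n$? If not, what is the best error for given $S$ and $t$?

### 1.1 Our Contributions

Throughout, $t\ge1$ is a constant, and tildes hide factors polylogarithmic in $n/\beta$.

**Theorem 1.3.** *There is $C=C(t)$ such that, whenever $d\ge CS^t\ln n$ and $\beta\le S^{-t}/C$, the optimal error of a $t$-touch sketch with $S$ counters is*
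$$\tilde\Theta\Big(1+\frac nS+\sqrt{\frac{n}{S^{t/(t+1)}}}\Big).$$

This combines the standard Fact 2.4 with a new lower bound, Theorem 3.1, and a new sketch, **ClipTree** (Theorem 4.1). For example, one touch and $S=n^{2/3}$ counters give error $\tilde O(n^{1/3})$. The next improvement is expensive: with one touch, error $n^{1/4}$ requires $\Omega(n)$ counters.

Theorem 3.2 shows that the Wu–Wirth sketch is nevertheless optimal, up to polylogarithmic factors, among sketches that answer a query by reading $\tilde O(1)$ counters. Table 1 collects the bounds.

| Sketch or bound | Touches | Error | Equals $n/S$ down to |
|---|---|---|---|
| Count-Min | $\Theta(\ln(1/\beta))$ | $n/S$ | $1$ |
| Wu and Wirth (2022) | $1$ | $n/S+\sqrt n$ | $n^{1/2}$ |
| Lower bound, $\tilde O(1)$ reads | $t$ | $n/S+\sqrt n$ | $n^{1/2}$ |
| **ClipTree** | $t$ | $n/S+\sqrt{n/S^{t/(t+1)}}$ | $n^{1/(t+2)}$ |
| Lower bound, any estimator | $t$ | $n/S+\sqrt{n/S^{t/(t+1)}}$ | $n^{1/(t+2)}$ |

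*Table 1: Errors for $S\le n$ in the regime of Theorem 1.3, omitting polylogarithmic factors.*

**Scope.** The lower bounds apply to every rule allowed by Definition 1.1, private or not, including the *independent partitioning* of Wu and Wirth. They do not cover larger increments, updates that inspect the memory, or coordination among users such as *permutation partitioning*. **ClipTree** makes no privacy claim.

## 2 Preliminaries

Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ are in nats. The *overlap* of two distributions is $\mathrm{ov}(F,F')\doteq\sum_y\min\{F(y),F'(y)\}$.

**Fact 2.1 (Donsker–Varadhan).** *Let $A,Y,Z$ take finitely many values. Given $Z$, let $A'$ be a copy of $A$ that is independent of $(A,Y)$. If $g\ge0$ and $g(A,Y,Z)>0$ almost surely, then*
$$I(A;Y\mid Z)\ge\mathbb E\ln g(A,Y,Z)-\ln\mathbb E\,g(A',Y,Z).$$

**Fact 2.2 (Bretagnolle–Huber).** $\mathrm{ov}(F,F')\ge\frac12e^{-\mathrm{KL}(F\|F')}$.

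**Fact 2.3 (Binomial Bounds).** *Let $B\sim\mathrm{Bin}(K,p)$.*

1. *$\Pr[B\ge\lfloor Kp\rfloor]\ge1/2$.*
2. *For $L>0$, $\Pr[(B-Kp)^2>L(B+Kp)]\le2e^{-L/2}$.*
3. *There is an absolute $c_0>0$ such that, for $K\ge1$, $p\in[1/3,2/3]$, $0<\delta\le c_0$ and $z\in\mathbb R$,*
$$\Pr\big[|B-z|\ge c_0\min\{K,\sqrt{K\ln(1/\delta)}\}\big]>\delta.$$

These are the median bound, the Chernoff bound, and the reverse Chernoff bound (see Klein and Young, 2015).

**Fact 2.4 (Space Bound).** *Let $K=\lceil2S\log_2(2n+1)\rceil$. If $d>K$ and $\beta\le1/10$, then every sketch with $S$ counters has $\lambda>n/(3K)$.*

The standard proof is recalled in the Supplementary Material.

## 3 Lower Bounds

**Theorem 3.1.** *There is $c=c(t)>0$ such that, if $d\ge S^t/c$ and $\beta\le cS^{-t}$, every $t$-touch sketch with $S$ counters has error*
$$\lambda\ge c\min\Big\{\nu,\sqrt{\nu\ln\tfrac1{\beta S^t}}\Big\},\tag{1}$$
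*where $\nu=n/S^{t/(t+1)}$.*

**Theorem 3.2.** *Under the same assumptions, suppose that the estimator reads at most $\ell\ge1$ counters, possibly adaptively and with free access to the seed. Then (1) also holds with $\nu=n/\ell^t$.*

We prove Theorem 3.1 here, and the simpler Theorem 3.2 in the Supplementary Material.

### 3.1 Confusable Pairs

**Updates as Sets.** Count the increments and the decrements of each counter separately. This only helps the estimator. There are now $s\doteq2S$ counters, and an update is a subset of $[s]$ of size at most $t$. We identify a set with its indicator vector.

**Background.** Fix the seed and an integer $1\le R\le s$. Let $(V_1,A_1),\dots,(V_R,A_R)$ be independent, with $V_i$ uniform on $\mathcal D$ and $A_i\sim P_{V_i}$. Write
$$(V,A)\doteq(V_1,A_1),\qquad N\doteq A_2+\dots+A_R,\qquad Y\doteq A+N.$$
For a distribution $\mu$ on updates, let $\mu*N$ be the law of $N$ plus an independent draw from $\mu$. Put
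$$m\doteq\tfrac18\big(R/(16s)\big)^t,\qquad\gamma\doteq\tfrac18e^{-56t^2}.$$

Call $(v,v')$ *confusable* if there are distributions $\mu_v,\mu_{v'}$ such that $m\mu_v\le P_v$ and $m\mu_{v'}\le P_{v'}$ pointwise, and
$$\mathrm{ov}(\mu_v*N,\ \mu_{v'}*N)\ge\gamma.$$
Informally, $R-1$ random users can hide the difference between $v$ and $v'$ on an $m$ fraction of their updates.

**Lemma 3.3.** *For every seed, at least a $\gamma/(4(s+1)^t)$ fraction of the pairs in $\mathcal D^2$ are confusable.*

The proof is in Section 3.3. We first derive the theorem from it.

### 3.2 From Confusable Pairs to Error

**Lemma 3.4.** *Draw a dataset and a query $v$ independently of the seed. Let a random variable $Z$, the* view*, determine $\hat f[v]$. Suppose that, with probability at least $c_1S^{-t}$, the law of $f[v]$ given $Z$ is a shift of $\mathrm{Bin}(K,p)$ with $K\ge c_1\nu-2$ and $p\in[1/3,2/3]$. Then (1) holds for $\beta\le cS^{-t}$, where $c>0$ depends only on $c_1>0$.*

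*Proof.* If $\nu\le4/c_1$, use $\lambda\ge1$. Otherwise $K\ge K_0\doteq c_1\nu/2$. Let $\delta=\beta S^t/c_1$. For small $c$, we have $\delta\le c_0$ and $\ln(1/\delta)\ge\frac12\ln(1/(\beta S^t))$. If $\lambda<c_0\min\{K_0,\sqrt{K_0\ln(1/\delta)}\}$, then by Fact 2.3(3) the sketch fails with probability greater than $c_1S^{-t}\delta=\beta$, a contradiction. ∎

*Proof of Theorem 3.1.* Set $R=\lceil s^{t/(t+1)}\rceil$. Both $m$ and $1/R$ are then $\Omega(S^{-t/(t+1)})$.

**The Dataset.** Draw $v,v'$ independently and uniformly from $\mathcal D$, and query $v$. Each of $n_0=\lfloor n/2\rfloor$ *foreground* users holds $v$ or $v'$ according to a fair coin, called its *label*. The other users are *background* users, and hold independent uniform elements.

We may assume $d\ge8(s+1)^t/\gamma$. By Lemma 3.3, with probability at least $\gamma/(8(s+1)^t)$ the elements $v,v'$ are distinct and confusable. Condition on such a seed and pair. The remaining constructions serve only the analysis.

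**Blocks.** For $w\in\{v,v'\}$, write $P_w=m\mu_w+(1-m)\mu'_w$. Call a foreground user *special* if its update is drawn from the first component. This has probability $m$, independently of its label.

Let $M=\lfloor n_0\min\{m,1/R\}\rfloor$. With probability at least $1/2$ there are at least $M$ special users. In that case, form $M$ disjoint *blocks*, each with one of the first $M$ special users and $R-1$ background users. The blocks are independent, and a block with label $w$ has sum distributed as $\mu_w*N$.

**Blind Blocks.** Call a block *clean* if none of its background users holds $v$. Let $F^\circ_w(y)$ be the probability that a block with label $w$ is clean and has sum $y$. Then
$$\sum_y\min\{F_v^\circ(y),F_{v'}^\circ(y)\}\ge\gamma-2R/d\ge\gamma/2.$$
Choose $0\le\Gamma\le\min\{F_v^\circ,F_{v'}^\circ\}$ of total mass $\gamma/2$. Mark a clean block with label $w$ and sum $y$ as *blind* with probability $\Gamma(y)/F^\circ_w(y)$.

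Under either label, a block is blind and has sum $y$ with probability $\Gamma(y)$. The label of a blind block is therefore uniform given its sum. With probability at least $1/2$, there are at least $K=\lfloor\gamma M/2\rfloor$ blind blocks.

**The View.** Reveal the seed, the pair, which users are special, and which blocks are blind. For the first $K$ blind blocks, reveal only their sums. For every user outside these blocks, reveal its element and update. (If any event above fails, reveal everything.)

This view determines all counters. Given the view, the $K$ hidden labels are independent fair coins, and no hidden background user holds $v$. So $f[v]$ is a shift of $\mathrm{Bin}(K,1/2)$. This situation has probability at least $\gamma/(32(s+1)^t)$, and $K\ge\Omega(\nu)-2$. Lemma 3.4 completes the proof. ∎

### 3.3 Finding Confusable Pairs

The difficulty is that the counters of $N$ can be correlated in arbitrary ways, and an estimator might use these correlations to cancel the background. We show by an entropy argument that such correlations reveal only a constant amount of information beyond whether an update lies in the support of $Y$.

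**Weights.** For a nonempty set $X\subseteq[s]$ of size at most $t$, define
$$\pi(X)\doteq\min\{1,\ R\Pr[X\subseteq A]\},\qquad q(X)\doteq\max\prod_i\pi(X_i),$$
where the maximum is over partitions of $X$ into nonempty pieces $X_i$. Let $q(\emptyset)=1$ and $\kappa\doteq t^t$. Note that $q$ is positive on every subset of a possible update.

**Lemma 3.5.** *For sets of size at most $t$:*

1. *If $X\subseteq X'$, then $q(X')\ge q(X)\,q(X'\setminus X)$.*
2. *$\Pr[X\subseteq\operatorname{supp}N]\le\Pr[X\subseteq\operatorname{supp}Y]\le\kappa\,q(X)$.*
3. *$I(V,A;Y)\le\mathbb E\ln(1/q(A))+t^2+2$.*

*Proof.* (1) Join optimal partitions of $X$ and $X'\setminus X$.

(2) If $X\subseteq\operatorname{supp}Y$, then $X$ has a partition whose pieces lie in distinct updates among $A_1,\dots,A_R$. Fix the partition, ignore the pieces with $\pi=1$, and take a union bound over the indices of the updates containing the others. The resulting probability is at most $\prod_i\pi(X_i)\le q(X)$. There are at most $\kappa$ partitions.

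(3) Cut each $A_i$ according to a fixed partition attaining $q(A_i)$, and let $M_X$ count the occurrences of the piece $X$. These counts determine $Y$. Put $\theta_X=2^{-t}\pi(X)\le1/2$. Bounding entropy by cross-entropy against the geometric law $(1-\theta_X)\theta_X^j$ gives
$$H(M_X)\le\mathbb E[M_X]\ln(1/\theta_X)+2\theta_X.$$
An update has at most $2^t$ subsets, so $\sum_X\theta_X\le R$. It has at most $t$ pieces, so summing over $X$ yields
$$H(Y)\le R\big(\mathbb E\ln(1/q(A))+t^2\ln2\big)+2R.$$
Finally, the pairs $(V_i,A_i)$ are independent and play symmetric roles. Hence $R\cdot I(V,A;Y)\le H(Y)$. ∎

**Kernels.** Let $p_v(X)\doteq\Pr_{a\sim P_v}[X\subseteq a]$. The *kernel* $T(v,a)$ is a subset $X\subseteq a$ that maximizes $p_v(X)/q(X)$, with ties broken in a fixed order. Write
$$T\doteq T(V,A),\qquad m_v(X)\doteq\Pr_{a\sim P_v}[T(v,a)=X],\qquad\rho\doteq p_V(T)/m_V(T).$$
Comparing $T$ with $\emptyset$, and counting the subsets of an update, we get
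$$p_V(T)\ge q(T),\qquad\mathbb E\rho\le\mathbb E\sum_Xp_V(X)\le2^t.\tag{2}$$

**Lemma 3.6.** $I(V;Y\mid T)\le7t^2$.

*Proof.* Since $T$ is a function of $(V,A)$, the chain rule gives
$$I(V;Y\mid T)=I(V,A;Y)-I(T;Y)-I(A;Y\mid V,T).\tag{3}$$

**Step 1: Bounding $I(T;Y)$.** Apply Fact 2.1 with $g(X,y)=\mathbf 1[X\subseteq\operatorname{supp}y]/q(X)$. By Lemma 3.5(2),
$$I(T;Y)\ge\mathbb E\ln(1/q(T))-\ln\kappa.\tag{4}$$

**Step 2: Bounding $I(A;Y\mid V,T)$.** Apply Fact 2.1 with $Z=(V,T)$ and
$$g(a,Y,Z)=\mathbf 1[a\subseteq\operatorname{supp}Y]\cdot\frac{q(T)}{\rho\,q(a)}.$$
Condition on $V$, $A$ and the copy $A'$, all of which are independent of $N$. The event $A'\subseteq\operatorname{supp}Y$ requires $A'\setminus A\subseteq\operatorname{supp}N$. By Lemma 3.5(1, 2), it has probability at most $\kappa\,q(A')/q(A'\cap A)$.

Moreover, $\Pr[A'\cap A=X\mid V,A]\le p_V(X)/m_V(T)$. Therefore
$$\mathbb E[g(A',Y,Z)\mid V,A]\le\kappa\,\frac{q(T)}{\rho}\sum_{X\subseteq A}\frac{p_V(X)}{m_V(T)\,q(X)}=\kappa\sum_{X\subseteq A}\frac{p_V(X)/q(X)}{p_V(T)/q(T)}\le2^t\kappa,$$
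by the choice of the kernel. Also $\mathbb E\ln\rho\le t\ln2$, by (2) and Jensen's inequality. Thus
$$I(A;Y\mid V,T)\ge\mathbb E\ln\frac{q(T)}{q(A)}-\ln\kappa-2t\ln2.\tag{5}$$

Substitute Lemma 3.5(3), (4) and (5) into (3). All terms involving $q$ cancel, leaving $t^2+2+2\ln\kappa+2t\ln2\le7t^2$. ∎

*Proof of Lemma 3.3.* Let $F_{v,X}$ be the law of $Y$ given $(V,T)=(v,X)$, and let $F_X$ be its law given $T=X$. Consider three events:

- Every $i\in A$ has $\pi(\{i\})\ge R/(8s)$. A violating counter belongs to $A$ with probability below $1/(8s)$, so this fails with probability at most $1/8$.
- $\rho\le8\cdot2^t$. By (2), this fails with probability at most $1/8$.
- $\mathrm{KL}(F_{V,T}\|F_T)\le28t^2$. By Lemma 3.6, this fails with probability at most $1/4$.

The first event gives $q(T)\ge(R/(8s))^t$. With the second and (2), it gives $m_V(T)\ge q(T)/\rho\ge m$.

Hence at least $d/2$ elements $v$ have a set $X_v$ with $m_v(X_v)\ge m$ and $\mathrm{KL}(F_{v,X_v}\|F_{X_v})\le28t^2$. Let $\mu_v$ be $P_v$ conditioned on the kernel being $X_v$. Then $m\mu_v\le P_v$ and $\mu_v*N=F_{v,X_v}$.

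Group these elements by $X_v$. There are at most $(s+1)^t$ groups. By Cauchy–Schwarz, at least $d^2/(4(s+1)^t)$ ordered pairs lie within a group.

In the group of $X$, define $u_v=\min\{1,F_{v,X}/F_X\}$ on the support of $F_X$. Fact 2.2 gives $\sum_yF_X(y)u_v(y)\ge\frac12e^{-28t^2}$. For independent uniform members $v,v'$ of the group,
$$\mathbb E\,\mathrm{ov}(F_{v,X},F_{v',X})\ge\sum_yF_X(y)\,\mathbb E[u_v(y)u_{v'}(y)]=\sum_yF_X(y)\big(\mathbb E\,u_v(y)\big)^2\ge2\gamma.$$
Overlaps are at most $1$, so at least a $\gamma$ fraction of these pairs have overlap at least $\gamma$. ∎

### 3.4 Comparison With Previous Approaches

The closest lower bound is due to Larsen et al. (2015). They show that small failure probability forces large update time in turnstile streams, when the cells touched are determined by the element and the seed. We share their idea of paying a factor of about $S^{-t}$ in probability to make elements collide. Their model allows arbitrary cell contents but excludes fresh randomness, which is how the Wu–Wirth sketch achieves one touch.

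Choosing a kernel by maximizing a ratio is the usual way to find a spread subfamily in sunflower arguments (Alweiss et al., 2021). Rao (2020) gives an encoding proof of the associated spread lemma, and Mossel et al. (2022) give a proof by planting. Those arguments concern a uniformly random set. Here the sketch designer controls the law of the random set, and the weights $q$ and Lemma 3.5(3) handle this. Extracting blind blocks is a form of the Bernoulli-part method for local limit theorems (McDonald, 1980).

## 4 A Matching Sketch

**Theorem 4.1 (ClipTree).** *For all $n\ge2$, $d$, $S\ge1$ and $\beta\in(0,1/2]$, there is a $t$-touch sketch with at most $S$ counters, failure probability $\beta$, and error*
$$\tilde O\Big(1+n/S+\sqrt{n/S^{t/(t+1)}}\Big).$$
*Its seed consists of $O(S)$ pairwise independent hash functions, and an update evaluates $O(t)$ of them. Its estimator uses $\mathrm{poly}(n,\ln(1/\beta),\min\{d,1/\beta\})$ arithmetic operations and hash evaluations.*

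Scaling up one sampled row also scales up its sampling noise. Adding all the rows removes this noise, since each user is counted exactly once, but one bad collision can then spoil the sum. We arrange the rows in a tree, so that a bad row can be repaired from its children.

### 4.1 ClipTree

**Domain Reduction.** If $d>4n/\beta$, first apply a pairwise independent hash function whose range has size between $2n/\beta$ and $4n/\beta$. With probability at least $1-\beta/2$, this preserves the frequency of the query. So assume $d\le4n/\beta$, and aim for failure probability $\beta/2$.

**Parameters.** Let $L=\Theta(\ln(n/\beta))$ be an odd integer, with a sufficiently large implied constant. Let $J=\lceil\log_2n\rceil$ and $G=JL+1$. If $S<Gt$, the estimate $0$ already satisfies the theorem. Otherwise, let $b\ge1$ be the largest power of two with $b^t\le n$ and $Gtb^{t+1}\le S$. Put
$$\theta_*\doteq2G^2L+16GL\sqrt{n/b^t}+648\,n/b^{t+1}.$$
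By the maximality of $b$, this is $\tilde O(1+n/S+\sqrt{n/S^{t/(t+1)}})$.

**Construction.** Take $G$ complete $b$-ary trees of depth $t$. Each node $r$ at depth $j\ge1$ has a row $Y_r$ of $b^{t+1-j}$ counters, so each level has $b^{t+1}$ counters. The node also has a pairwise independent hash function $h_r$ into its row, and a pairwise independent sign function $\sigma_r$. All these functions are drawn independently.

A user holding $w$ chooses a uniform tree and a uniform leaf of it. For each of the $t$ non-root nodes $r$ on the path to that leaf, it adds $\sigma_r(w)$ to $Y_r[h_r(w)]$.

Let $n_{w,r}$ count the users who hold $w$ and whose path contains $r$. At depth $j$, its law is $\mathrm{Bin}(f[w],p_j)$, where $p_j\doteq1/(Gb^j)$.

**Corrected Readings.** Given a guess $g\in\mathbb R^{\mathcal D}$ for $f$, and a node $r$ at depth $j\ge1$, define
$$C_r(v;g)\doteq\sigma_r(v)\Big(Y_r[h_r(v)]-\sum_{w\ne v:\,h_r(w)=h_r(v)}\sigma_r(w)\,p_j\,g[w]\Big).$$
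Then $C_r(v;g)=n_{v,r}+e_r$, where
$$e_r=\sum_{w\ne v}\sigma_r(v)\sigma_r(w)\,\mathbf 1[h_r(w)=h_r(v)]\,\big(n_{w,r}-p_jg[w]\big).\tag{6}$$

**Algorithm 1: Query for $v$.** Let $\tau_j\doteq(7L)^{t-j}\theta_*$. Run the following steps for each tree $\mathcal T$, and return the sum of the $G$ root values.

1. *Guess.* Divide the other trees into $J$ batches of $L$, and set $g=0$. For $i=1,\dots,J$, with $\theta=2^{J-i}\theta_*$:
   - For every $w\in\mathcal D$, let $z_w$ be the median, over the trees of batch $i$, of $G\sum_{r\text{ at depth }1}C_r(w;g)$.
   - Then, for every $w$, set $g[w]=z_w$ if $z_w>3\theta$, and $g[w]=0$ otherwise.
2. *Initialize.* Give each leaf $r$ of $\mathcal T$ the value $U_r=p_t\,g[v]$.
3. *Clip and add.* Work upwards in $\mathcal T$. At a node $r$ of depth $j\ge1$, let $\bar C_r$ be the point of $[U_r-2\tau_j,\,U_r+2\tau_j]$ nearest to $C_r(v;g)$. The value $U$ of an internal node is the sum of $\bar C_r$ over its children.

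### 4.2 Utility Analysis

Call the users' choices of paths *regular* if, for every node $r$, at depth $j$ say, and every $w$,
$$(n_{w,r}-p_jf[w])^2\le L(n_{w,r}+p_jf[w]),\tag{7}$$
and the same holds with $n_r\doteq\sum_wn_{w,r}$ and $n$ in place of $n_{w,r}$ and $f[w]$. By Fact 2.3(2), each condition fails with probability at most $2e^{-L/2}$.

Fix regular choices, so that only the hash functions remain random. Call $g$ *$\theta$-good* if $\|f-g\|_2^2\le18\theta n$.

**Lemma 4.2.** *Let $\theta\ge\theta_*$, and fix a $\theta$-good $g$ and an element $v$. The variables $e_r$ are independent, with mean zero and variance at most $\theta^2/(9G^2b)$. At every leaf, $|n_{v,r}-p_tg[v]|\le\theta$.*

*Proof.* Let $r$ have depth $j\ge1$. Regularity implies $n_r\le\max\{3p_jn,3L\}$. Summing (7), and using $nb^{-j}\ge1$,
$$\sum_w(n_{w,r}-p_jf[w])^2\le L(4p_jn+3L)\le7L^2nb^{-j}.$$
Consequently,
$$\Delta_r\doteq\sum_w(n_{w,r}-p_jg[w])^2\le b^{t-j}\Big(\frac{14L^2n}{b^t}+\frac{36\,\theta n}{G^2b^{t+j}}\Big)\le\frac{b^{t-j}\theta^2}{9G^2}.$$
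Indeed, by the choice of $\theta_*$, each term in parentheses is at most $\theta^2/(18G^2)$. Taking $j=t$ proves the claim about leaves.

In (6), pairwise independence of the signs makes the mean and the cross terms of $\mathbb E e_r^2$ vanish. So $\mathbb Ee_r^2\le\Delta_r/b^{t+1-j}$. Different nodes use independent functions. ∎

**Lemma 4.3.** *If a round of Step 1 starts with a $\theta$-good guess, then it ends with a $(\theta/2)$-good guess, except with probability $de^{-L/4}$.*

*Proof.* The incoming guess is independent of the hash functions in the current batch. Fix $w$ and one tree of the batch. By (7),
$$|Gn_{w,\mathrm{root}}-f[w]|\le G\sqrt{2Lf[w]}\le\sqrt{\theta f[w]}.$$
By Lemma 4.2 and Chebyshev's inequality, the $b$ nodes at depth $1$ satisfy $|G\sum_re_r|\le\theta$ with probability at least $8/9$. Hoeffding's inequality over the $L$ trees now gives, except with probability $e^{-L/4}$,
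$$|z_w-f[w]|\le\sqrt{\theta f[w]}+\theta.$$

Suppose this holds for all $w$. If $z_w>3\theta$, then $f[w]>\theta$, and the new squared error at $w$ is at most $4\theta f[w]$. If $z_w\le3\theta$, then $f[w]\le9\theta$, and the squared error is $f[w]^2\le9\theta f[w]$. The total is at most $9\theta n$. ∎

**Lemma 4.4.** *If Step 1 ends with a $\theta_*$-good guess, then $|U_{\mathrm{root}}-n_{v,\mathrm{root}}|\le\tau_0$, except with probability $3tn\,e^{-L}$.*

*Proof.* The guess is independent of the hash functions of $\mathcal T$, so Lemma 4.2 applies. Consider the $b$ children of an internal node. Let their depth be $j$, and put $\tau=\tau_j$. Their noises satisfy $\sum_r\mathbb Ee_r^2\le\tau^2$.

Call a child *bad* if $|e_r|>\tau$. These events are independent, and their probabilities sum to at most $1$. So there are fewer than $L$ bad children, except with probability $1/L!\le e^{-L}$.

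Let $\xi_r=e_r\mathbf 1[|e_r|\le\tau]$. Since $\mathbb Ee_r=0$, we have $|\sum_r\mathbb E\xi_r|\le\sum_r\mathbb Ee_r^2/\tau\le\tau$. By Bernstein's inequality, except with probability $2e^{-L}$,
$$\Big|\sum_r\xi_r\Big|\le\tau+\tau\sqrt{2L}+\tfrac43\tau L\le4L\tau.$$

There are at most $tn$ internal nodes. Assume that both conclusions hold at all of them. We show, from the leaves upwards, that $|U_r-n_{v,r}|\le\tau_j$ at depth $j$. Lemma 4.2 covers the leaves.

Suppose the claim holds for the children of a node. A child that is not bad has $|C_r(v;g)-U_r|\le2\tau$. It is not clipped, and so $\bar C_r-n_{v,r}=\xi_r$. A bad child has $\xi_r=0$ and $|\bar C_r-n_{v,r}|\le3\tau$. The error at the parent is thus at most $4L\tau+3L\tau=\tau_{j-1}$. ∎

*Proof of Theorem 4.1.* The first round has $\theta\ge n$, so $g=0$ is $\theta$-good. Lemma 4.3, applied $J$ times, yields a $\theta_*$-good guess for each tree. Every user chooses exactly one tree, so the numbers $n_{v,\mathrm{root}}$ sum to $f[v]$. By Lemma 4.4,
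$$|\hat f[v]-f[v]|\le G(7L)^t\theta_*.$$

The total failure probability, including that of regularity, is at most $\mathrm{poly}(n,d,L)\,e^{-L/4}$. As $d\le4n/\beta$, our choice of $L$ makes this at most $\beta/2$. The sketch has $Gtb^{t+1}\le S$ counters and no more rows than counters. Algorithm 1 takes $\mathrm{poly}(n,d,L)$ operations on the reduced domain. ∎

### 4.3 Comparison With Previous Approaches

For $t=1$, the update rule is that of Wu and Wirth, with random signs and many more, shorter rows. The main change is in the estimator, which adds rows instead of rescaling them. Step 1 follows the familiar estimate-and-subtract pattern of sparse recovery (e.g., Gilbert et al., 2010). The nested rows are what make further touches useful.

The cost is query time. Their estimator reads $O(\ln(1/\beta))$ counters, whereas ours reads the whole sketch and enumerates the reduced domain. Theorem 3.2 shows that any polynomial improvement on $\sqrt n$ requires polynomially many reads. We do not know whether the enumeration can be avoided.

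## 5 Related Work

**Fast Updates.** NitroSketch (Liu et al., 2019) also samples the rows to be updated, and incurs sampling noise on frequent elements. Ben Basat et al. (2020) use sampling to obtain constant amortized update time, for errors of order at least $\sqrt n$. Algorithms that use their memory contents during updates lie outside Definition 1.1. Examples are that of Misra and Gries (1982) and the batched sketches of Alman and Yu (2020).

**Local Privacy.** Bassily et al. (2017) analyzed LDP sketches that divide the users among rows. Bun et al. (2019) obtained optimal error for heavy hitters, and Wu and Wirth (2022) did so by hierarchical search for inverse polynomial $\beta$. In these works, the privacy noise is already of order at least $\sqrt n$, so it conceals the cost of sampling that Theorem 1.3 determines.

## References

- J. Alman and H. Yu. Faster update time for turnstile streaming algorithms. *SODA*, 2020.
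- R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.
- R. Bassily, K. Nissim, U. Stemmer and A. Thakurta. Practical locally private heavy hitters. *NeurIPS*, 2017.
- R. Ben Basat, G. Einziger, M. Mitzenmacher and S. Vargaftik. Faster and more accurate measurement through additive-error counters. arXiv:2004.10332, 2020.
- M. Bun, J. Nelson and U. Stemmer. Heavy hitters and the structure of local privacy. *ACM Trans. Algorithms*, 2019.
- M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
- G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*, 2005.
- A. Gilbert, Y. Li, E. Porat and M. Strauss. Approximate sparse recovery: optimizing time and measurements. *STOC*, 2010.
- P. Klein and N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*, 2015.
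- K. G. Larsen, J. Nelson and H. L. Nguyễn. Time lower bounds for nonadaptive turnstile streaming algorithms. *STOC*, 2015.
- Z. Liu, R. Ben-Basat, G. Einziger, Y. Kassner, V. Braverman, R. Friedman and V. Sekar. NitroSketch: robust and general sketch-based monitoring in software switches. *SIGCOMM*, 2019.
- D. McDonald. On local limit theorem for integer-valued random variables. *Theory Probab. Appl.*, 1980.
- J. Misra and D. Gries. Finding repeated elements. *Science of Computer Programming*, 1982.
- E. Mossel, J. Niles-Weed, N. Sun and I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.
- A. Rao. Coding for sunflowers. *Discrete Analysis*, 2020.
- H. Wu and A. Wirth. Asymptotically optimal locally private heavy hitters via parameterized sketches. *AISTATS*, 2022. arXiv:2106.07815.

## Supplementary Material

### A Proof of Fact 2.4

Suppose $3\lambda K\le n$. Encode $K$ uniform bits by giving each of $K$ elements frequency $0$ or $\lfloor2\lambda\rfloor+1$. One further element takes the remaining users. Each bit can be recovered from the seed and the counters with probability at least $9/10$. By Fano's inequality, the counters carry more than $K/2$ bits given the seed. But they take at most $(2n+1)^S\le2^{K/2}$ values. ∎

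### B Proof of Theorem 3.2

Treat updates as subsets of $[s]$, so that the estimator reads at most $2\ell$ counters.

**Kernels.** Fix the seed, and let $\zeta=1/(2^{t+5}\ell)$. Define kernels as in Section 3.3, but with $q(X)=\zeta^{|X|}$. Inequalities (2) still hold, so $\rho\le2^{t+1}$ with probability at least $1/2$. Hence at least half of the elements $v$ have a kernel $X_v$ with
$$m_v(X_v)\ge p_v(X_v)/2^{t+1}\ge m',\qquad\text{where }m'\doteq\zeta^t/2^{t+1}.$$

Let $\mu_v$ be $P_v$ conditioned on this kernel. Suppose that a counter $i\notin X_v$ belongs to some update in the support of $\mu_v$. Maximality of the kernel gives $p_v(X_v\cup\{i\})\le\zeta\,p_v(X_v)$. Therefore, for every $i\notin X_v$,
$$\Pr_{a\sim\mu_v}[i\in a]\le2^{t+1}\zeta=1/(16\ell).\tag{8}$$

**The Dataset.** Draw $v,v'$ independently and uniformly, and query $v$. All $n$ users hold $v$ or $v'$ according to independent fair labels. With probability at least $1/(4(s+1)^t)-1/d=\Omega(S^{-t})$, the two elements are distinct and have the same set $X\doteq X_v=X_{v'}$. Condition on such a seed and pair.

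As before, each user is special with probability $m'$, independently of its label, and then draws from $\mu_v$ or $\mu_{v'}$. With probability at least $1/2$, there are at least $\lfloor m'n\rfloor$ special users.

**The View.** Reveal the seed, the pair, which users are special, and the labels and updates of all other users. This determines the counters in $X$, since every special user touches all of them. Now run the estimator. Whenever it reads a counter outside $X$, expose the label and update of each special user who touches that counter.

Let $W$ be the set of counters outside $X$ read so far. Given the history, the unexposed special users are independent, and each has its original law conditioned on avoiding $W$. By (8), an update avoids $W$ with probability at least $7/8$ under either label.

Each read thus exposes a remaining user with probability at most $1/(14\ell)$, and the expected fraction exposed in total is at most $1/7$. By Markov's inequality, at least half of the special users remain unexposed with probability at least $5/7$. Their labels are independent, and each equals $v$ with a common probability $p\in[7/15,8/15]$.

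So, with overall probability $\Omega(S^{-t})$, the law of $f[v]$ given the final view is a shift of $\mathrm{Bin}(K,p)$ with $K\ge\lfloor m'n\rfloor/2$. The view determines the estimate, and $m'=\Omega(\ell^{-t})$. Lemma 3.4 applies with $\nu=n/\ell^t$. ∎
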